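# On the Optimal Modulus of Weakly Continuous Extensions from the Hilbert Ball, with Applications to Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence theorems for subgradient extragradient methods often impose a Lipschitz-type condition and weak continuity on the whole space, whereas applications supply them only on the feasible set. We determine the exact cost of extending an operator when that set is the unit ball of a separable infinite-dimensional Hilbert space. Every weakly sequentially continuous nonexpansive map on the ball has a weakly sequentially continuous extension to the whole space with modulus of continuity $O\big(t\sqrt{\log(1/t)/\log\log(1/t)}\big)$ as $t\to0$. An explicit self-map of the ball shows that this order is optimal, including the iterated logarithm. For bifunctions generated by weakly sequentially continuous operators, this identifies the strongest form of the Lipschitz-type condition that survives extension of the operator from the ball.

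**Keywords:** Lipschitz-type condition; weak continuity; Kirszbraun theorem; equilibrium problem; fixed-point problem

**MSC:** 47H09; 47J20; 54C20; 46C05

## 1. Introduction

Let $\Sigma$ be a nonempty closed convex subset of a real Hilbert space $\Pi$, and let $\mathcal R$ be a bifunction that vanishes on the diagonal. The *equilibrium problem* [1] is to

$$\text{find } s^*\in\Sigma \text{ such that } \mathcal R(s^*,y)\ge0,\quad\forall y\in\Sigma. \tag{1}$$

The choice $\mathcal R_G(x,y)=\langle Gx,y-x\rangle$ gives a variational inequality, and $G=I-T$ gives the fixed-point problem for $T:\Sigma\to\Sigma$.

Tran et al. [2] solved (1) by an extragradient method under Mastroeni's Lipschitz-type condition [3]:

$$\mathcal R(x,z)\le \mathcal R(x,y)+\mathcal R(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2. \tag{2}$$

Shutaywi et al. [4] combined the adaptive step sizes of [5], the non-convex combination of [6] and the half-space step of [7]. Their convergence theorems assume (2) and joint weak continuity on all of $\Pi$. Their applications assume regularity only on $\Sigma$: for instance, $T$ is a weakly continuous strict pseudocontraction of $\Sigma$. In their infinite-dimensional example, $\Sigma$ is the unit ball. This raises the question of how far whole-space hypotheses can be recovered from hypotheses on the ball by extending the operator.

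Each property can be preserved separately. Kirszbraun's theorem [8] preserves the Lipschitz constant. Benyamini [9] constructed a retraction onto the ball that is both weakly and uniformly continuous. In $\ell_2$ its modulus is $O(\sqrt t)$; see also [10, Theorem 2.1]. Composing with it gives weakly continuous extensions with modulus $O(\sqrt t)$, which is the best published bound that we know. For bounded real-valued functions, Matoušková [11] preserved weak continuity and the Lipschitz constant together.

The objective of this study is the exact answer for operators. Put

$$L(t)=\sqrt{\frac{\log(1/t)}{\log\log(1/t)}}\quad(0<t\le e^{-e}),\qquad L(t)=\sqrt e\quad(t>e^{-e}).$$

For weakly continuous nonexpansive maps on the unit ball of $\ell_2$, we prove that the optimal modulus of a weakly continuous extension has order $tL(t)$ as $t\to0$. If an error $t$ is allowed on the ball, the optimal Lipschitz constant has order $L(t)$.

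The upper bound is the main result. As in Whitney's construction [12], we glue $N$ copies of the map, shifted into the ball by geometrically decreasing amounts. The difficulty is to keep the Lipschitz constant $O(\sqrt N)$ when the ratio of consecutive shifts grows like a power of $N$. We pass by duality to an arbitrary measure and choose oblique shifts adapted to it. The idea that a measure determines directions of differentiability comes from Alberti and Marchese [13], and good scales are selected by the standard energy-increment device [14]. No theorem from [12–14] is needed.

Section 2 collects definitions and auxiliary lemmas. Section 3 proves the upper and lower bounds. Section 4 applies them to fixed-point problems and variational inequalities.

## 2. Preliminaries

From now on, $\Pi=\ell_2$ and $\Sigma$ is its closed unit ball. For a vector $p$, we write $p_k$ for its $k$th coordinate and $p_{\le k}$ for its truncation after that coordinate. We put $[a]_+=\max\{a,0\}$. The letter $C$ and the symbol $O(\cdot)$ involve absolute constants only.

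**Definition 1.** A map $F$ is *weakly continuous* if $x^n\rightharpoonup x$ implies $Fx^n\rightharpoonup Fx$. Its *modulus* is
$$\omega_F(t)=\sup\{\|Fx-Fy\|:\|x-y\|\le t\}.$$

A bounded map is weakly continuous exactly when its coordinates are. Uniform limits preserve weak continuity.

**Lemma 1.** ([15]) *Let $\phi_0$ be a bounded $2$-Lipschitz function on a Euclidean space, and let $\lambda>0$. There is a $C^2$ function $\phi$ with*
$$\phi_0\le\phi\le\phi_0+C\lambda,\qquad\|\nabla\phi\|\le2,\qquad\operatorname{Lip}\nabla\phi\le C/\lambda.$$
*Moreover, $\phi(y+e)=\phi(y)$ whenever $\phi_0(\cdot+e)=\phi_0$ on the ball of radius $C\lambda$ about $y$.*

**Proof.** By the Lasry–Lions theorem, the function
$$y\mapsto\sup_{y'}\inf_{y''}\Big\{\phi_0(y'')+\frac{\|y'-y''\|^2}{4\lambda}-\frac{\|y-y'\|^2}{2\lambda}\Big\}$$
has a $(1/\lambda)$-Lipschitz gradient. Each of the two envelopes commutes with translations, preserves the Lipschitz bound, changes values by $O(\lambda)$, and is attained within distance $O(\lambda)$. Mollify at scale $\lambda$ and add a constant of size $O(\lambda)$. □

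**Lemma 2.** *For each $r>0$ there is a weakly continuous $3$-Lipschitz map $\Lambda_r:\Pi\to2r\Sigma$ that is the identity on $r\Sigma$.*

**Proof.** Put $(\Lambda_rx)_k=a_k(x)x_k$, where $a_k(x)=\min\{1,[2-\|x_{\le k}\|/r]_+\}$. The indices with $a_k(x)>0$ form an initial segment on which $\sum x_k^2\le4r^2$. Given $x,y$, we may assume that the segment of $x$ contains that of $y$. On this segment,
$$|a_k(x)x_k-a_k(y)y_k|\le|x_k-y_k|+|x_k|\,\|x-y\|/r.$$
This gives the Lipschitz bound. The other properties are immediate. □

**Lemma 3.** *Let $\Omega$ be a compact metric space, and let $F\mapsto H_F\in C(\Omega)$ be pointwise convex on a convex set. Let $A>0$. If every probability measure $\mu$ admits an $F$ with $\int H_F\,d\mu\le A$, then some $F$ satisfies $\max H_F<2A$.*

**Proof.** Otherwise, the convex set $\{g:g\ge H_F\text{ for some }F\}$ misses the open convex set $\{g:\max g<2A\}$. A separating functional is positive. After normalization it is a probability measure with $\int H_F\,d\mu\ge2A$ for all $F$, a contradiction. □

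## 3. Main Results

Let $T:\Sigma\to\Pi$ be weakly continuous and nonexpansive, with $T0=0$. Fix an integer $M\ge M_0$, where $M_0$ is a sufficiently large absolute constant. Put
$$N=M^{60},\qquad s_j=M^{-j},\qquad\epsilon=s_{N+1},\qquad\epsilon_k=2^{-k}\epsilon^2.$$
We shall approximate $T$ within $100s_N$ by a weakly continuous $C\sqrt N$-Lipschitz map on $\Pi$.

By weak compactness, there are projections $0=P_0,P_1,P_2,\dots$ onto strictly increasing finite initial segments of coordinates such that $\|(Tx-TP_kx)_{\le k}\|\le\epsilon_k/2$ on $\Sigma$.

Fix $m$ and set $X=P_m\Pi$ and $K=X\cap2\Sigma$. Let $P_\Sigma$ be the metric projection. Mollifying $(TP_\Sigma\,\cdot)_{\le m}$ gives a smooth nonexpansive $S:X\to\mathbb R^m$ within $\epsilon_m/4$ of $T_{\le m}$ on $X\cap\Sigma$. Thus

$$\|(Sx-SP_kx)_{\le k}\|\le\epsilon_k,\qquad x\in X\cap\Sigma,\quad k\le m. \tag{3}$$

Define
$$q_k(x)=\tfrac12(\|P_kx\|^2-1),\qquad O_k=\{x\in X:q_k(x)<-2\epsilon\}.$$
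The functions $q_k$ are nondecreasing in $k$, and the sets $O_k$ are open and convex. Let $\chi(a)$ equal $1$ for $a\le1$, equal $\cos^2(\pi(a-1)/2)$ on $[1,2]$, and equal $0$ for $a\ge2$. For $z\in X$, set

$$f(z)=S0+\sum_{i=1}^m a_i(z)(SP_iz-SP_{i-1}z),\qquad a_i=\chi(3+q_i/\epsilon). \tag{4}$$

**Lemma 4.** *The map $f$ is $C^1$ and has the following properties.*

(i) *If $q_k(z)>0$, then $f(z)=f(P_kz)$.*

(ii) *On $O_k$, the map $f_{\le k}$ is $C$-Lipschitz and $\|(f(z)-SP_kz)_{\le k}\|\le\epsilon_k$.*

(iii) *If $z,z'\in O_k$, $i\ge k$ and $P_iz=P_iz'$, then $|f_k(z)-f_k(z')|\le2\epsilon_i$.*

**Proof.** In (i), the terms with $i\ge k$ vanish at both points.

With $a_0=1$ and $a_{m+1}=0$, we have $f(z)=\sum_{l=0}^m(a_l-a_{l+1})SP_lz$. On $O_k$, this convex combination involves only indices $l\ge k$ with $P_lz\in\Sigma$. Hence (3) gives the approximation in (ii). Differentiating the values $SP_lz$ contributes at most $1$ to the derivative. Differentiating the cutoffs in (4) contributes at most $C\epsilon^{-1}\sum_{i>k}\epsilon_{i-1}\le C$ to the derivative of $f_{\le k}$.

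In (iii), the terms with $l<i$ agree at $z$ and $z'$. The remaining terms have the same total weight, and their $k$th coordinates are within $\epsilon_i$ of $(SP_iz)_k$. □

Call $F\in C^1(K;\mathbb R^m)$ *admissible* if

$$\|F-S\|\le100s_N\ \text{ on }X\cap\Sigma,\qquad |F_k-F_k\circ P_i|\le2\epsilon_i\ \text{ on }K\quad(k\le i\le m). \tag{5}$$

Admissible maps form a convex set.

For $a\ge0$, let $\mathcal A(a)$ consist of the $C^1$ maps $g$ on $K$, with any Euclidean target, such that
$$q_k(x)>a\ \Longrightarrow\ g(x)=g(P_kx).$$
These classes increase with $a$ and are closed under $C^1$ operations on values.

On $\Omega=K\times(X\cap\Sigma)$, write $dg(x,v)=g'(x)v$. Fix a probability measure $\mu$ on $\Omega$. All integrals and norms $\|\cdot\|_2$ below refer to $\mu$. We identify $X$ with $X\times\{0\}\subset X\times\mathbb R^m$.

---

**Construction 1.** Gluing oblique shifts

**Step 0:** Put $\rho=M^{-12}$, $\eta=M^{-2}$, $\delta=M^{-7}$ and $Q=M^{30}$. Define
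$$\nu(x)=\sum_{i=1}^m\chi\big(3+q_{i-1}(x)/\rho\big)(P_i-P_{i-1})x,$$
$$\alpha(x,v)=\langle\nu(x),v\rangle,\qquad w(x,v)=\Big(v,\big(\mathbf 1_{O_k}(x)\,df_k(x,v)\big)_{k\le m}\Big).$$
Then $|\alpha|\le2$, and $\|w\|\le C$ by Lemma 4.

**Step 1:** For each integer $i$, let
$$I_i=\inf\{\|\alpha-du\|_2^2:u\in\mathcal A(s_i)\text{ real},\ |u|\le s_i\}.$$
Group the indices $30\le j<N$ into blocks according to $l=\lfloor j/Q\rfloor$. For each block, choose a competitor $u$ that attains $I_{(l+2)Q}$ within $\delta^2$. Put $\beta=\alpha-du$, so that $\|\beta\|_2^2\le5$.

**Step 2:** In each block, let
$$J_i=\inf\{\|\beta w-b\|_2^2:b\in\mathcal A(0),\ \operatorname{Lip}b\le M^i\}.$$
For each $j$ in the block, choose a competitor $b$ that attains $J_{j-11}$ within $\delta^2$. Then $\|b\|_2\le C$. Put
$$\sigma=\langle b,\nu\rangle,\qquad r=\frac{\sigma}{1+\|b\|^2},\qquad Z=\frac b\sigma\ \text{ where }r>0.$$

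**Step 3:** Divide $[\eta,2\eta)$ into $M^6$ equal intervals, and select one, $\Delta=[\eta',\eta'+M^{-8})$, with
$$\int_{\{r\in\Delta\}}\beta^2\le5M^{-6}. \tag{6}$$
Put $\gamma=\chi(1+M^8(r-\eta'))$ and $U=(V,W)=\gamma\nu+(1-\gamma)Z$.

**Step 4:** For $j=N$, take $u=0$, $\beta=\alpha$, $V(x)=x$ and $W=0$. Using the objects belonging to each $j=30,\dots,N$, define
$$f^j(x)=f\big(x-100s_jV(x)\big)+100s_jW(x),\qquad\chi_k^j=\chi\big((q_k-u)/s_j\big).$$
With $f^{29}=0$ and $D^j=f^j-f^{j-1}$, set $F_k=\sum_{j=30}^N\chi_k^jD_k^j$.

---

We first record some pointwise estimates. We have $\nu\in\mathcal A(0)$, $\|\nu\|\le2$ and $\operatorname{Lip}\nu\le C/\rho$. If $|q_k(x)|\le\rho$, then $\nu(x)$ and $P_kx$ differ only in the summands with $i\le k$ and $q_{i-1}(x)>-2\rho$. Hence $\|\nu(x)-P_kx\|^2\le6\rho$, and so

$$\|\nu-P_kx\|\le3M^{-6},\qquad dq_k-du=\beta+O(M^{-6})\qquad\text{where }|q_k|\le\rho. \tag{7}$$

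Let $30\le j<N$, and abbreviate $s=100s_j$ and $h=s_{j+1}$. The bounded maps $b/(1+\|b\|^2)$, $\nu$ and $r$ are $CM^{j-11}$-Lipschitz. Therefore $U\in\mathcal A(0)$, and

$$\|Z\|\le M^2,\ \ s\|dZ\|\le C\delta\ \ \text{ where }r\ge\eta/2;\qquad\|U\|\le M^2,\ \ s\|dU\|\le C. \tag{8}$$

Let $V'$ be the $X$-component of $U(x)$, or of $Z(x)$ when $r(x)\ge\eta/2$, and let $0\le\tau\le s$. If $|q_k(x)|\le\rho$, then (7) and $\langle\nu,Z\rangle=1$ give $\langle P_kx,V'\rangle=1+O(M^{-4})$. Thus
$$|q_k(x-\tau V')-q_k(x)+\tau|\le CsM^{-4}+s^2M^4\le h.$$
For arbitrary $k$, the shift changes $q_k$ by at most $CM^2s\le\rho/2$. These two estimates imply

$$\begin{aligned}
q_k(x)\le s/2&\ \Longrightarrow\ x-sV'\in O_k,\\
q_k(x)\le-8h&\ \Longrightarrow\ q_k(x-sV')\le-s-7h,\\
q_k(x)\ge-h&\ \Longrightarrow\ q_k(x-\tau V')\ge-s-2h.
\end{aligned}\tag{9}$$

The first implication also holds for $j=N$, by direct computation. By Lemma 4(ii) and (8), wherever $q_k\le50s_j$ we therefore have

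$$\|df^j_{\le k}\|\le C,\qquad\|dD^j_{\le k}\|\le C,\qquad\|D^j_{\le k}\|\le\begin{cases}CM^3s_j,&j>30,\\ C,&j=30.\end{cases} \tag{10}$$

**Lemma 5.** *The map $F$ of Construction 1 is admissible.*

**Proof.** The function $u$ belonging to $j$ lies in $\mathcal A(s_{j+Q})$ and satisfies $|u|\le s_{j+Q}$. Hence $\chi_k^j=1$ for $q_k\le s_j/2$, and $\chi_k^j=0$ for $q_k\ge3s_j$. It also follows that $\chi_k^j$ depends only on $P_kx$.

On $X\cap\Sigma$ all these cutoffs equal $1$, so $F(x)=f^N(x)=S((1-100s_N)x)$. This gives the first condition in (5).

With $\chi_k^{N+1}=0$, we have

$$F_k=\sum_j\psi_k^jf_k^j,\qquad\psi_k^j=\chi_k^j-\chi_k^{j+1}\ge0,\qquad\sum_j\psi_k^j\le1. \tag{11}$$

Suppose that $\psi_k^j(x)>0$ and $i\ge k$. If $j<N$, then $q_k(x)>0$, so $U(P_ix)=U(x)$. For every such $j$, including $j=N$, the arguments of $f$ in $f^j(x)$ and $f^j(P_ix)$ lie in $O_k$ and have the same image under $P_i$. Lemma 4(iii) gives the second condition. □

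Call an index $j<N$ in block $l$ *good* if
$$I_{(l+2)Q}-I_{(l-1)Q}\le\delta^2\qquad\text{and}\qquad J_{j-11}-J_{j+9}\le\delta^2.$$

**Lemma 6.** *All but at most $CM^{44}$ indices are good. If $j$ is good, then*

$$\Big|\int\beta\,dg\Big|\le\delta(1+\|dg\|_2^2)\qquad\text{for real }g\in\mathcal A(s_{j-4}),\ |g|\le s_{j-4}; \tag{12}$$

$$\Big|\int\langle\xi,\beta w-b\rangle\Big|\le\delta(1+\|\xi\|_2^2)\qquad\text{for }\xi\in\mathcal A(0),\ \operatorname{Lip}\xi\le M^{j+8}; \tag{13}$$

$$\int g\beta^2=\int g\sigma+O(\delta)\qquad\text{for real }g\in\mathcal A(0),\ |g|\le2,\ \operatorname{Lip}g\le M^{j+2}. \tag{14}$$

**Proof.** The sequences $I_i$ and $J_i$ are monotone and take values in $[0,C]$. Thus the first condition fails for at most $C\delta^{-2}$ blocks, and the second fails for at most $C\delta^{-2}$ indices per block. There are $Q$ blocks of length at most $Q$, and $Q\delta^{-2}=M^{44}$.

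In (12), the functions $u\pm\delta g$ compete for $I_{(l-1)Q}$. Hence $\|\beta\mp\delta\,dg\|_2^2\ge\|\beta\|_2^2-2\delta^2$, and expanding gives the claim. The same argument with $b\pm\delta\xi$ and $J_{j+9}$ gives (13).

For (14), take $\xi=g\nu$ in (13). Since $\langle\nu,w\rangle=\alpha=\beta+du$, we obtain
$$\int g\sigma=\int g\beta^2+\int\beta\,d(gu)-\int\beta u\,dg+O(\delta).$$
Here $|u\,dg|\le M^{2-Q}\le\delta$ and $\|d(gu)\|_2\le C$. Applying (12) to $gu$ finishes the proof. □

The next lemma is the key estimate. Although $f^j$ involves a shift of order $s_j$ or more, it reproduces $f$ on average to the finer accuracy $s_{j+1}$.

**Lemma 7.** *If $j$ is good, then*
$$\int\beta^2\sum_{k:\,q_k\le-8s_{j+1}}(f_k^j-f_k)^2\le Cs_{j+1}^2.$$

**Proof.** Keep $s=100s_j$ and $h=s_{j+1}$. Applying (14) to $g=\chi(r/(2\eta))$ gives

$$\int_{\{r\le2\eta\}}\beta^2\le4\eta\int(1+\|b\|^2)+C\delta\le CM^{-2}. \tag{15}$$

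On $X\times\mathbb R^m$, define the $2$-Lipschitz function
$$\phi_0(z,p)=\max_{1\le k\le m}\min\big\{h,\ \|(SP_kz-p)_{\le k}\|,\ [-q_k(z)-s-4h]_+\big\}.$$
Let $\phi$ be given by Lemma 1 with $\lambda=\delta s=100M^{-6}h$.

Where $q_k(z)\ge-s-4h$, the terms of index at least $k$ vanish. There $\phi_0$ is invariant under translations by
$$\mathcal N_k=(X\cap\ker P_k)\times\{p:p_{\le k-1}=0\}.$$
Since $\min\{q_k,0\}$ is $1$-Lipschitz, $\phi$ and $\nabla\phi$ have the same invariance on the open set $\{q_k(z)>-s-3h\}$.

Put $\zeta=1-\chi(2r/\eta)$. For $0\le\tau\le s$, define
$$Y_\tau(x)=(x,f(x))-\tau Z(x),\qquad g_\tau=\zeta\,\phi(Y_\tau),\qquad\xi_\tau=\zeta\,\nabla\phi(Y_\tau),$$
where $g_\tau$ and $\xi_\tau$ are zero for $r\le\eta/2$. If $r(x)\ge\eta/2$ and $x\notin O_k$, then the third line of (9) puts $Y_\tau(x)$ in the open set above. This has two consequences.

First, $g_\tau,\xi_\tau\in\mathcal A(0)$. Indeed, if $q_k(x)>0$, then Lemma 4(i) gives $Y_\tau(x)-Y_\tau(P_kx)=(x-P_kx,0)\in\mathcal N_k$.

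Second, $dY_\tau$ may be replaced by $w-\tau\,dZ$ in the chain rule for $\phi(Y_\tau)$ and $\nabla\phi(Y_\tau)$. The difference is zero or lies in $\mathcal N_k$, where $k$ is the first index with $x\notin O_k$. By (8) and $|d\zeta|\le CM^{j-9}$, it follows that
$$0\le g_\tau\le2h,\qquad dg_\tau=\langle\xi_\tau,w\rangle+O(\delta),\qquad\|\xi_\tau\|\le2,\qquad\operatorname{Lip}\xi_\tau\le C/\lambda\le M^{j+8}.$$

Using $\sigma Z=b$, then (13), and then (12), we get
$$\frac d{d\tau}\int\sigma g_\tau=-\int\langle\xi_\tau,b\rangle=-\int\beta\,dg_\tau+O(\delta)=O(\delta).$$
Lemma 4(ii) gives $\phi_0(Y_0)\le\epsilon_1\le\lambda$, so $g_0\le C\lambda$. Therefore $\int\sigma g_s\le C\delta s$. Applying (14) to $g_s/h$ yields

$$\int_{\{g_s\ge h\}}\beta^2\le C\delta M=CM^{-6}. \tag{16}$$

Let $H(x)$ be the sum in the statement. If it is nonempty, let $k$ be its last index. By (9) and Lemma 4(ii), $H\le Cs^2\|U\|^2$. We distinguish three cases.

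**Case 1:** $r<\eta'$. Here $U=\nu$, so $H\le CM^2h^2$. By (15), this set contributes at most $Ch^2$.

**Case 2:** $r\in\Delta$ or $g_s\ge h$. Here $H\le CM^6h^2$. By (6) and (16), this set contributes at most $Ch^2$.

**Case 3:** All remaining points. Here $U=Z$, $\zeta=1$ and $\phi_0(Y_s)<h$. Put $z=x-sV$. By the second line of (9), the third entry of the $k$th minimum in $\phi_0(Y_s)$ is at least $3h$. Hence $\|(SP_kz-f(x)+sW)_{\le k}\|<h$. Lemma 4(ii) gives $H\le(h+\epsilon_k)^2\le4h^2$. □

**Lemma 8.** *The map $F$ of Construction 1 satisfies $\int\|dF\|^2\le CN$.*

**Proof.** We have
$$dF_k=\sum_j\psi_k^j\,df_k^j+\sum_jD_k^j\,d\chi_k^j.$$
By (10), (11) and Jensen's inequality, the vector formed by the first sums has squared norm at most $CN$. For each $x$ and $k$, at most one term of the second sum is nonzero. It therefore suffices to prove $\sum_jE_j\le CN$, where
$$E_j=\int\sum_k(D_k^j\,d\chi_k^j)^2.$$

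By (7) and (10), $E_{30}\le CM^{60}=CN$, and $E_j\le CM^6$ for $j>30$. Apart from at most $CM^{44}$ values of $j$, the indices $j-1$ and $j$ are both good and lie in the same block. The exceptional values with $j>30$ contribute at most $CM^{50}$. We show that $E_j\le C$ for each remaining $j$.

Write $D=D^j$. The indices $j-1$ and $j$ share the same $\beta$, so Lemma 7 gives

$$\int\beta^2\sum_{k:\,q_k\le-8s_j}D_k^2\le Cs_j^2. \tag{17}$$

Let $\theta(a)=\chi(3/2+a/20)$. Then $\theta'\le0$, and

$$\theta^2+(\chi')^2\le C|\theta'|\quad\text{on }[-9,\infty). \tag{18}$$

Write $\theta_k$ and $\theta_k'$ for the values of $\theta$ and $\theta'$ at $(q_k-u)/s_j$, and put
$$\Psi=s_j^{-1}\sum_k\theta_kD_k^2,\qquad A=s_j^{-2}\int\beta^2\sum_k|\theta_k'|D_k^2.$$
Only indices with $q_k\le11s_j$ occur, so (10) applies.

We claim that $\Psi\in\mathcal A(s_{j-4})$. Suppose $q_i(x)>s_{j-4}$. The shifts in $f^{j-1}$ and $f^j$ change $q_i$ by at most $CM^3s_j$, so $q_i$ stays positive. By Lemma 4(i), $D(x)=D(P_ix)$. The weights $\theta_k$ also agree at $x$ and $P_ix$, which proves the claim.

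By (7) and (10), we have $|\Psi|\le CM^6s_j$ and
$$d\Psi=s_j^{-2}\beta\sum_k\theta_k'D_k^2+2s_j^{-1}\sum_k\theta_kD_k\,dD_k+O(1).$$
In particular, $\|d\Psi\|_2\le CM^6$. Applying (12) to $M^{-6}\Psi$ gives $|\int\beta\,d\Psi|\le CM^6\delta\le C$. Now multiply the last display by $\beta$ and integrate. The Cauchy–Schwarz inequality, (17) and (18) give
$$A\le C+C\Big(s_j^{-2}\int\beta^2\sum_k\theta_k^2D_k^2\Big)^{1/2}\le C+C(A+1)^{1/2}.$$
Thus $A\le C$. Finally, (7), (10) and (18) give $E_j\le CA+C\le C$. □

We can now prove the extension theorem.

**Theorem 1.** *Let $\Sigma$ be the closed unit ball of $\Pi=\ell_2$, and let $T:\Sigma\to\Pi$ be weakly continuous and nonexpansive.*

(i) *For every $t>0$ there is a weakly continuous $T^t:\Pi\to\Pi$ with $\|T^t-T\|\le t$ on $\Sigma$ and $\operatorname{Lip}T^t\le CL(t)$.*

(ii) *There is a weakly continuous extension $\widetilde T:\Pi\to\Pi$ of $T$ with $\omega_{\widetilde T}(t)\le CtL(t)$ for all $t>0$.*

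**Proof.** (i) We may assume $T0=0$. Fix $M\ge M_0$. For each $m$, Lemmas 5 and 8 allow us to apply Lemma 3 with $H_F=\|dF\|^2$. This gives an admissible map $F^m$ with $\operatorname{Lip}F^m\le C\sqrt N$.

For $x\in2\Sigma$, let $\Phi x$ be the weak limit of the bounded sequence $F^m(P_mx)$ along a fixed free ultrafilter. Then $\Phi$ is $C\sqrt N$-Lipschitz. By (5),
$$\|\Phi-T\|\le100s_N\ \text{ on }\Sigma,\qquad|\Phi_k-\Phi_k\circ P_i|\le2\epsilon_i\quad(i\ge k).$$
Each $\Phi_k$ is thus a uniform limit of continuous functions of finitely many coordinates, so $\Phi$ is weakly continuous.

Choose the least $M\ge M_0$ with $100M^{-M^{60}}\le t$. If $M>M_0$, then $(M-1)^{60}\log(M-1)<\log(100/t)$. In all cases, $\sqrt N\le CL(t)$. Take $T^t=\Phi\circ\Lambda_1$.

(ii) Put $t_i=2^{-2^i}$ and
$$\widetilde T=T^{t_0}+\sum_{i\ge0}\Lambda_{2t_i}\circ(T^{t_{i+1}}-T^{t_i}).$$
The $i$th summand has norm at most $4t_i$, so the series converges uniformly and $\widetilde T$ is weakly continuous. On $\Sigma$ the truncations act as the identity, and the series telescopes to $T$.

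Given $t$, let $n$ be least with $t_n\le t$. Since $L(t_i)$ is comparable to $\sqrt{2^i/(i+1)}$, we obtain
$$\omega_{\widetilde T}(t)\le Ct\sum_{i\le n}L(t_i)+8\sum_{i\ge n}t_i\le CtL(t).\qquad\square$$

The following example shows that both parts are optimal. Its notation is independent of Construction 1.

---

**Construction 2.** An extremal map

**Step 0:** Identify $\Pi$ with the real Hilbert space $\mathbb C\oplus\ell_2(\mathbb N^2)$. Write its points as $(u,w)$, and let $e_{k,i}$ be the unit vectors of the second summand. Put
$$a_k=\frac{4^{-k}}{k!},\qquad h_k=ka_k^2,\qquad p_k=\frac1{h_k}=16^kk!\,(k-1)!.$$

**Step 1:** Let $\Gamma_k$ be the set of $p_k$th roots of unity, and put $g_k(u)=[h_k-\operatorname{dist}(u,\Gamma_k)]_+$.

**Step 2:** On $\Sigma$, define $T_*=\sum_{k,i}T_{k,i}\,e_{k,i}$, where
$$T_{k,i}(u,w)=\min\Big\{g_k(u),\ [w_{k,i}-a_k/2]_+,\ \min_{i'<i}[a_k/2-w_{k,i'}]_+\Big\}.$$
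The last entry is omitted for $i=1$.

---

**Lemma 9.** *The map $T_*$ is a weakly continuous nonexpansive self-map of $\Sigma$, and $T_*0=0$.*

**Proof.** At each point of $\Sigma$, at most one coordinate $T_{k,i}$ is nonzero. For fixed $k$, this can only be the first $i$ with $w_{k,i}>a_k/2$. If $k<k'$ and $g_{k'}(u)>0$, then $|u|>1-h_{k'}$. Hence $\|w\|^2<2h_{k+1}<a_k^2/4$, and every $T_{k,i}$ vanishes.

Each coordinate is $1$-Lipschitz. If different coordinates are nonzero at $x$ and $y$, then by connectedness both vanish at some $z$ on the segment $[x,y]$. In that case $\|T_*x-T_*y\|\le\|x-z\|+\|z-y\|=\|x-y\|$. Thus $T_*$ is nonexpansive.

Finally, $\|T_*\|\le h_1<1$, and each coordinate depends on finitely many variables and vanishes at $0$. □

**Theorem 2.** *There are absolute constants $c,t_*>0$ with the following property. If $0<t\le t_*$ and $F:2\Sigma\to\Pi$ is weakly continuous with $\|F-T_*\|\le t$ on $\Sigma$, then*
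$$\omega_F(t)\ge c\,tL(t).$$
*In particular, every weakly continuous extension of $T_*$ to $\Pi$ satisfies this bound for all $0<t\le t_*$.*

**Proof.** Let $n$ be the largest integer with $a_{2n}^2\ge t$. By Stirling's formula, $n$ is comparable to $L(t)^2$ for small $t$. Put $A=\omega_F(t)/t$. We may assume $A\le\sqrt n$. Subdividing segments gives $\omega_F(d)\le2Ad$ for $d\ge t$.

Let $\Gamma$ be the set of $p$th roots of unity, where $p=2p_{2n}$. Starting from $w^{2n+1}=0$, choose successively, for $k=2n,\dots,n+1$,
$$w^k=w^{k+1}+a_ke_{k,i_k}.$$
Write $F_{(k)}$ for the coordinate of $F$ with index $(k,i_k)$. Since $e_{k,i}\rightharpoonup0$ and $\Gamma$ is finite, we can take $i_k$ so large that
$$|F_{(k')}(u,w^k)-F_{(k')}(u,w^{k+1})|\le t/n,\qquad u\in\Gamma,\quad k<k'\le2n.$$
With $w=w^{n+1}$, it follows that $|F_{(k)}(u,w)-F_{(k)}(u,w^k)|\le t$.

Since $\|w^k\|^2\le2a_k^2$, the point $z=((1-2a_k^2)u,w^k)$ belongs to $\Sigma$. It lies at distance $2a_k^2$ from $(u,w^k)$. Since $h_k\le a_k/2$, we have $T_{k,i_k}(z)=g_k((1-2a_k^2)u)$. Therefore, for large $n$,

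$$|F_{(k)}(u,w)-g_k(u)|\le2t+4Aa_k^2+2a_k^2\le(4\sqrt n+4)a_k^2\le h_k/4 \tag{19}$$

for all $u\in\Gamma$ and $n<k\le2n$.

The set $\Gamma$ contains $\Gamma_k$, where $g_k=h_k$. It also contains the midpoints of the intervening arcs, where $g_k=0$. By (19), the total variation of $F_{(k)}(\cdot,w)$ around the cycle $\Gamma$ is at least $2p_k\cdot h_k/2=1$. The sum of its $p$ squared increments is therefore at least $1/p$.

Summing over the $n$ distinct coordinates, we find neighbors $u,u'\in\Gamma$ with $\|F(u,w)-F(u',w)\|\ge\sqrt n/p$. Since $|u-u'|\le2\pi/p$ and $2\pi/p\ge t$, we conclude that $A\ge\sqrt n/(4\pi)$. □

## 4. Applications

We return to the two problem classes of [4, Section 4], still with $\Sigma$ the unit ball of $\ell_2$. For $0\le\kappa<1$, a map $T$ is a *$\kappa$-strict pseudocontraction* if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(x-Tx)-(y-Ty)\|^2.$$

**Corollary 1.** *Every weakly continuous $\kappa$-strict pseudocontraction $T:\Sigma\to\Sigma$ extends to a weakly continuous map on $\Pi$ with modulus at most $C\frac{1+\kappa}{1-\kappa}\,tL(t)$. For each fixed $\kappa$, the order $tL(t)$ is optimal as $t\to0$.*

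**Proof.** Put $d=\|x-y\|$ and $d'=\|Tx-Ty\|$. The definition gives $d'^2-d^2\le\kappa(d+d')^2$, so $d'\le\frac{1+\kappa}{1-\kappa}d$. Apply Theorem 1 to a multiple of $T$. The map $T_*$ is a $\kappa$-strict pseudocontraction for every $\kappa$, so Theorem 2 gives optimality. □

For a nondecreasing $\varphi:[0,\infty)\to[0,\infty)$ and $c_2>0$, consider the following relaxation of (2):

$$\mathcal R(x,z)\le\mathcal R(x,y)+\mathcal R(y,z)+\varphi(\|x-y\|)+c_2\|y-z\|^2,\qquad\forall x,y,z\in\Pi. \tag{20}$$

**Corollary 2.** (i) *Every weakly continuous Lipschitz operator $G:\Sigma\to\Pi$ has a weakly continuous extension $\widetilde G$ such that $\mathcal R_{\widetilde G}$ satisfies (20) with $\varphi(t)\le c_1t^2L(t)^2$, for some $c_1,c_2>0$.*

(ii) *The operator $G=I-\frac12T_*$ is strongly monotone, Lipschitz and weakly continuous on $\Sigma$, and it satisfies Assumption 1 of [4]. Let $\widetilde G:\Pi\to\Pi$ be an extension for which $\mathcal R_{\widetilde G}$ satisfies (20). Suppose that $\widetilde G$ is weakly continuous, or that $\mathcal R_{\widetilde G}(\cdot,y)$ is sequentially weakly upper semicontinuous on $\Pi$ for every $y\in\Pi$. Then*
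$$\liminf_{t\to0}\frac{\varphi(t)}{t^2L(t)^2}>0.$$
*In particular, no such extension satisfies (2) on $\Pi$.*

**Proof.** For $\mathcal R=\mathcal R_{\widetilde G}$, we have
$$\mathcal R(x,z)-\mathcal R(x,y)-\mathcal R(y,z)=\langle\widetilde Gx-\widetilde Gy,z-y\rangle.$$
Maximizing over $z$ shows that (20) is equivalent to

$$\omega_{\widetilde G}(t)^2\le4c_2\varphi(t),\qquad t\ge0. \tag{21}$$

Part (i) follows from Theorem 1.

In (ii), Lemma 9 gives the first three properties of $G$, and $0$ solves the variational inequality. If $x^n\rightharpoonup x$ in $\Sigma$, monotonicity gives
$$\langle Gx^n,y-x^n\rangle\le\langle Gx^n,y-x\rangle+\langle Gx,x-x^n\rangle\to\langle Gx,y-x\rangle.$$
This is the remaining requirement of Assumption 1.

Next, the second alternative implies the first. Let $x^n\rightharpoonup x$ in $\Pi$. By (21), the sequence $\widetilde Gx^n$ is bounded. Along any subsequence on which $\widetilde Gx^n\rightharpoonup g$ and $\langle\widetilde Gx^n,x^n\rangle\to a$, upper semicontinuity gives
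$$\langle g-\widetilde Gx,y\rangle\le a-\langle\widetilde Gx,x\rangle,\qquad\forall y\in\Pi.$$
Hence $g=\widetilde Gx$.

Thus $2(I-\widetilde G)$ is a weakly continuous extension of $T_*$. Theorem 2 and (21) give $c\,tL(t)\le2t+4\sqrt{c_2\varphi(t)}$ for small $t$, and the claim follows. □

**Note:** Corollary 2(ii) shows that the applications in [4] cannot in general be brought under the whole-space hypotheses of that paper by extending the operator. This remains so if joint weak continuity is relaxed to weak upper semicontinuity in the first variable. It does not show that the iterations of [4] fail to converge. The extensions in Corollary 2(i) are not claimed to be monotone outside $\Sigma$, or to generate jointly weakly continuous bifunctions.

## 5. Conclusions

On the unit ball of a separable infinite-dimensional Hilbert space, extending a Lipschitz operator while keeping it weakly sequentially continuous costs, in the worst case, a factor of exact order $\sqrt{\log(1/t)/\log\log(1/t)}$ in the modulus of continuity. For the associated bifunction, the first quadratic term of the Lipschitz-type condition acquires the square of this factor. The absolute constants have not been optimized. The upper bound uses the roundness of the ball through (7), and we do not claim it for other feasible sets.
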